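# Federated Differentially Private Rank Selection via Interactive Noisy Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the spectrum of a covariance matrix can be learned when the server sees only Gaussian-noised sums of per-record contributions, as under secure aggregation. Consider $n$ records in the unit ball of $\mathbb R^p$, $\mu$-Gaussian differential privacy, and a fixed relative error below $1/3$. We show that the optimal additive error in one round is $\Theta(\min\{\sqrt p,(n\mu)^{1/3}\}/\mu)$, even with unlimited communication. Interaction removes this cost. We give a protocol with polylogarithmically many rounds and communication linear in $p$ that estimates the $j$th eigenvalue with additive error $\widetilde O(j^{3/2}/\mu)$. This error does not depend on $p$, and the guarantee holds for every dataset. The protocol reads the rank from the normalization matrices of a noisy power method whose iterates need not approach any eigenvector.

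## 1 Introduction

Before computing a low-rank covariance estimate, one has to decide how many components to keep. Koskela, Kulkarni and Raninen (2026) make this the first stage of a federated, differentially private (DP) preconditioning method. To remain compatible with secure aggregation, they allow only sums with added Gaussian noise. Their rank selection step releases a clipped random projection of the covariance in one round, and its guarantee refers to the eigenvalues of that projection.

We ask what the restriction to noisy sums costs for rank selection. A trusted curator can release the eigenvalues with noise of size $1/\mu$ each, whereas the noisy sum of the full covariance has error $\sqrt p/\mu$. Which of these is the right scale for secure aggregation? The answer depends on interaction. In one round, the better of the projected and the full release is optimal. With more rounds, the leading eigenvalues can be estimated to small relative error almost down to the curator's noise level.

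**Related Work on DP eigenvalue estimation.** Central methods perturb the exact eigenvalues (Amin et al., 2019; Dong, Liang and Yi, 2022; Cai, Xia and Zha, 2024) or compute them on subsamples (Brown et al., 2026). These computations are not sums over records. Analyze Gauss (Dwork et al., 2014) is a noisy sum and has error $O(\sqrt p/\mu)$. We know of no earlier noisy-sum guarantee for arbitrary data whose additive error is subpolynomial in both $n$ and $p$.

**Related Work on DP power methods.** Private power iterations (Hardt and Roth, 2013; Hardt and Price, 2014) aim at eigenvectors. Two recent variants are closest to our protocol. Nguyen, Ene and Nguyen (2026) filter out records that have a large inner product with the iterate, and Le et al. (2026) multiply a block iterate on the right by a private preconditioner. We use both devices. Their guarantees depend on coherence and on an eigengap, which in the block case must be at least of order $\sqrt p/\varepsilon$. Our normalization adapts the recursive preconditioning of Kamath et al. (2019). Reading growth rates from accumulated normalizations is standard for Lyapunov exponents (Benettin et al., 1980).

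**Related Work on sketches and lower bounds.** Andoni and Nguyen (2013) estimate eigenvalues from Gaussian sketches, and our one-round upper bound is a short argument of that kind. Quadratic lower bounds are known for linear sketches of the operator norm (Li and Woodruff, 2016) and for streaming eigenvector estimation (Price and Xun, 2024). Fingerprinting gives lower bounds for privately estimating the whole covariance (Kamath, Mouzakis and Singhal, 2022). Our lower bound concerns arbitrary private messages and a single number that is easy to release centrally.

### 1.1 Our Contributions

- **Dimension-free rank selection.** We count up to $k$ eigenvalues above a threshold $\theta$ using $\widetilde O(pk)$ communication. Once $\theta$ exceeds $\widetilde O(k^{3/2}/\mu)$, only eigenvalues between $\theta$ and $(1+\alpha)\theta$ can be miscounted (Theorem 4). This yields estimates of the leading eigenvalues (Corollary 5). No eigengap, incoherence or distributional assumption is used.

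- **The optimal error in one round.** We determine the one-round error up to constants in $n$, $p$ and $\mu$ (Theorem 6). For $\mu=1$ and $p\ge n^{2/3}$, interaction reduces the additive error for the top eigenvalue from $n^{1/3}$ to $\operatorname{polylog} n$.

## 2 The Problem

The clients hold at most $n$ records $x_i\in\mathbb R^p$ with $\|x_i\|\le1$, where $n$ is public. The records are the columns of $X$. The covariance $K=XX^\top$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, and its rank at level $\theta$ is
$$k_\theta=|\{j:\lambda_j>\theta\}|.$$
Unmarked norms are Euclidean or spectral. A *symmetric Gaussian matrix* has independent $\mathcal N(0,1)$ entries on and above the diagonal.

**Definition 1.** In round $t$ of a *noisy-sum protocol*, the server chooses a vector-valued map $\phi_t$ with $\sup_x\|\phi_t(x)\|\le\Delta_t$, using public randomness and the earlier results. It receives
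$$\sum\nolimits_i\phi_t(x_i)+\mathcal N(0,\sigma_t^2I).$$
The numbers $\Delta_t,\sigma_t$ are fixed in advance. The protocol has *budget* $\mu$ if $\sum_t\Delta_t^2/\sigma_t^2\le\mu^2$.

Each of $N$ clients can add noise of variance $\sigma_t^2/N$ to its local sum before secure aggregation, so accuracy does not depend on $N$. Like Koskela et al. (2026), we assume honest clients and ignore discretization.

**Goals.** We want to approximate $k_\theta$. We also want estimates with $|\widehat\lambda_j-\lambda_j|\le\alpha\lambda_j+\zeta$, for a given relative error $\alpha$ and the smallest possible additive error $\zeta$. With $\beta$ the failure probability, $\widetilde O$ hides polynomials in $1/\alpha$ and $\log(n/\beta)$. It hides no dependence on $p$ or $\mu$.

## 3 Preliminaries of Differential Privacy

Datasets are neighbors if they differ by adding or removing one record. Throughout, $0<\mu\le1$.

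**Definition 2** (Dong, Roth and Su, 2022). A mechanism is $\mu$-*GDP* if testing between its outputs on any two neighbors is at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$.

We use composition and group privacy from the same work, together with data processing. Here $\Phi$ is the standard normal distribution function.

**Lemma 3.** *A noisy-sum protocol with budget $\mu$ is $\mu$-GDP. If two datasets differ by $j$ additions or removals, the output laws of a $\mu$-GDP mechanism have total variation distance at most $2\Phi(j\mu/2)-1$ and $\chi^2$-divergence at most $e^{j^2\mu^2}-1$.*

## 4 Dimension-Free Rank Selection

### 4.1 Power Method with Record-Wise Normalization

Consider the iteration $v\leftarrow Kv/\theta+g$, with a standard Gaussian start and fresh standard Gaussian noise $g$. If $\lambda_1\le\theta$, then after $T$ steps $v$ is Gaussian with covariance at most $(T+1)I$. Its norm is of order at least $\sqrt p$, but all the products $\langle x_i,v\rangle$ are $O(\sqrt{T\log n})$. Only these products enter the sensitivity. An eigenvalue above $(1+\alpha)\theta$, in contrast, makes the iteration blow up.

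We therefore run a block iteration, shrink it only where records see large values, and count the directions that had to be shrunk.

The inputs are a threshold $\theta>0$, a cap $k\le\min\{n,p\}$, and $\alpha,\beta\in(0,1)$. For a sufficiently large absolute integer constant $C_0$, set
$$\ell=\Big\lceil\log\frac{4n}{\alpha\beta}\Big\rceil,\quad T=\lceil4\ell/\alpha\rceil,\quad J=5\ell,\quad b=16k+C_0\ell,$$
$$\tau=\frac{\mu\theta}{\sqrt{2T}},\quad\omega=\frac1{8TJ},\quad d=\frac{70(TJb)^{3/2}}{\mu},\quad\Theta_k=10^5\ell T^3Jd,\quad h=\Big\lfloor\frac{\Theta_k}\theta\Big\rfloor.$$

**Normalization.** Given a public $V\in\mathbb R^{p\times b}$, let $S_0=I_b$ and let $O_{-1}$ contain all records. Write $F_j=2^{J-j}d\tau^2$ and $y_i^{(j)}=S_j^\top V^\top x_i$. For $j=0,\dots,J-1$:

1. The participating records are $O_j=\{i\in O_{j-1}:\tau^2<\|y_i^{(j)}\|^2\le F_j/d\}$.
2. With a fresh symmetric Gaussian matrix $E_j$, the server receives
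$$\widetilde H_j=H_j+\frac{\omega}{3\sqrt b}E_j,\qquad H_j=\frac{2b}{F_j}\sum_{i\in O_j}y_i^{(j)}y_i^{(j)\top}.$$
3. The server sets $M_j=(I+[\widetilde H_j+\omega I]_+)^{-1/2}$ and $S_{j+1}=S_jM_j$, where $[\cdot]_+$ replaces negative eigenvalues by zero.

The output is $R=S_J$, which satisfies $\|R\|\le1$.

**Rank selection.** If $\theta\ge n$ or $h\ge k$, return $0$. Otherwise let $Z_0,\dots,Z_T$ be independent standard Gaussian $p\times b$ matrices, and put $V_0=20TZ_0$. For $t=0,\dots,T-1$:

1. Normalize $V_t$ to obtain $R_t$.
2. The records in $\mathcal D_t=\{i:\|R_t^\top V_t^\top x_i\|>\tau\}$ contribute zero, and the server receives
$$V_{t+1}=\frac1\theta\sum_{i\notin\mathcal D_t}x_ix_i^\top V_tR_t+Z_{t+1}.\tag{4.1}$$

Return $\widehat k$, the number of singular values of $\Pi=R_0R_1\cdots R_{T-1}$ below $1/2$, capped at $k$.

Membership in $O_j$ and $\mathcal D_t$ is decided locally from the record and the public transcript. These sets are never revealed.

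### 4.2 Error Bound for Rank Selection

**Theorem 4.**

*(i) The procedure is a noisy-sum protocol with budget $\mu$. It uses $O(\ell^2/\alpha)$ rounds and $O(Tpb+TJb^2)=\widetilde O(pk)$ scalars per client in total.*

*(ii) For every dataset, with probability at least $1-\beta$,*
$$\min\{k,k_{(1+\alpha)\theta}\}-h\;\le\;\widehat k\;\le\;k_\theta+h,$$
*where $h=\lfloor\Theta_k/\theta\rfloor$ and $\Theta_k=O\big(\ell^8\alpha^{-9/2}(k+\ell)^{3/2}/\mu\big)$.*

For $\theta>\Theta_k$ we have $h=0$. A rank error of at most $\gamma k$ needs only $\theta\ge\Theta_k/(\gamma k)=\widetilde O(\sqrt k/(\gamma\mu))$. Running several thresholds in parallel gives the eigenvalues.

**Corollary 5.** *There is a noisy-sum protocol with budget $\mu$, $\widetilde O(1)$ rounds and $\widetilde O(pk)$ scalars per client such that, for every dataset, with probability at least $1-\beta$,*
$$(1-\alpha)\lambda_j-\widetilde O(j^{3/2}/\mu)\;\le\;\widehat\lambda_j\;\le\;\lambda_j\qquad\text{for all }j\le k.$$

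The proofs are in Appendix A. For comparison, finding a direction that captures variance close to $\lambda_1$ has worst-case error of order $\sqrt p$, up to logarithms, even with a trusted curator (Dwork et al., 2014).

## 5 Rank Selection in One Round

The release of Koskela et al. (2026, Section 5), with clipping bound $2$, is
$$\widetilde C=\sum\nolimits_i\operatorname{clip}_2(G^\top x_i)\operatorname{clip}_2(G^\top x_i)^\top+\frac4\mu E.\tag{5.1}$$
Here $G\in\mathbb R^{p\times r}$ has independent $\mathcal N(0,1/r)$ entries, $E$ is symmetric Gaussian, and $\operatorname{clip}_c(y)=y\min\{1,c/\|y\|\}$.

Our lower bound holds for a larger class of protocols. In a *one-way protocol*, the records are split between two parties. The first sends the output $Y$ of an arbitrary $\mu$-GDP mechanism on its records, with any public randomness included in $Y$. The estimate may use $Y$ and the second party's raw records. A one-round noisy-sum protocol is of this form: take $Y$ to be the first party's sum plus all the noise.

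**Theorem 6.** *Let $n\mu\ge1$, fix $\alpha\in(0,1/3)$, and put*
$$\zeta_\star=\frac{\min\{\sqrt p,\ (n\mu)^{1/3}\}}{\mu}.$$

*(i) Let $r=\lceil(n\mu)^{2/3}\rceil$. Use (5.1) if $r<p$, and Analyze Gauss, $K+E/\mu$, otherwise. With probability at least $3/4$, the eigenvalues of the release, padded with zeros, satisfy $|\widehat\lambda_j-\lambda_j|\le\alpha\lambda_j+C_\alpha\zeta_\star$ for all $j$.*

*(ii) Suppose a one-way protocol satisfies $|\widehat\lambda_1-\lambda_1|\le\alpha\lambda_1+\zeta$ with probability at least $3/4$ on every dataset. Then $\zeta\ge c_\alpha\zeta_\star$.*

*The constants $c_\alpha,C_\alpha>0$ depend only on $\alpha$.*

In the hard instance, each party's covariance is large on a random subspace. The pooled top eigenvalue nearly doubles if the two subspaces share a direction. The proof shows that this cannot be detected, so even the test of whether the rank at a given level is zero is hard. The first step bounds what a private message reveals.

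**Lemma 7.** *Let $A\in\mathbb R^{q\times m}$ be standard Gaussian. Let $Y$ be the output of a $\mu$-GDP mechanism on $n'$ independent samples from $\mathcal N(0,I+AA^\top/m)$. Then the mutual information satisfies $I(Y;A)\le54n'^2\mu^2/m$.*

This cannot suffice alone, because it also holds for a curator. The main step is that a message with $o(m^2)$ information is useless for recognizing a shared direction.

**Lemma 8.** *For every integer $\kappa\ge1$ there are $\delta\in(0,1)$ and $m_0$ with the following property. Let $m\ge m_0$ and $q=\kappa m$. Let $A,B_0\in\mathbb R^{q\times m}$ be standard Gaussian and let $z,w$ be uniform on the unit sphere of $\mathbb R^m$, with $(A,Y),B_0,z,w$ independent. Put*
$$B_1=B_0(I-ww^\top)+Azw^\top.$$
*If $I(Y;A)\le\delta m^2$, then the laws of $(Y,B_0)$ and $(Y,B_1)$ are within total variation distance $1/4$.*

The proofs are in Appendix B.

**Remark 9.** The constant $1/3$ is sharp for one-way protocols. If $K_1,K_2$ are the parties' covariances, then $\frac23(\lambda_1(K_1)+\lambda_1(K_2))$ is within $\lambda_1/3$ of $\lambda_1$. The first party can release $\lambda_1(K_1)$ with noise of size $1/\mu$.

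## 6 Conclusions

For the leading eigenvalues at a fixed relative error, noisy sums lose only polylogarithmic factors to a trusted curator, provided that the server can interact with the clients. In one round the loss is polynomial in $\min\{p,n\mu\}$. In high dimension, the release of Koskela et al. (2026) attains the best one-round rate with projection dimension $(n\mu)^{2/3}$.

The constants and logarithmic factors in Theorem 4 are large, and we make no claim about practical performance. We do not know whether the factor $k^{3/2}$ is necessary, and we have no lower bound for two or more rounds.

## A Proofs for Section 4

If $\theta\ge n$ or $h\ge k$, the output $0$ satisfies Theorem 4. We therefore assume $\theta<n$ and $h<k$. Put $s=\lceil\theta b\rceil$. The parameter choices give
$$\theta\ge\Theta_k/b\ge1,\qquad\tau\ge40T\sqrt b,\qquad2Jd\le s\le2\theta b.\tag{A.1}$$
For a vector $z$ indexed by the records, define the norm $\|z\|_{(s)}=\max_{|S|\le s}\|z_S\|$.

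### A.1 Auxiliary Results

For $\nu\in\{1,1+\alpha\}$, let $\bar K=K/(\nu\theta)$. Let $P$ project onto the eigenvectors of $\bar K$ with eigenvalue above $1$. For integers $l$, define
$$\Gamma_l=\bar K^l(I-P)\quad(l\ge0),\qquad\Gamma_l=-\bar K^lP\quad(l<0),$$
with negative powers taken on the range of $P$. Diagonalizing $K$ shows that
$$\|\Gamma_l\|\le1,\qquad\|X^\top\Gamma_l\|\le\sqrt{\nu\theta}\le\sqrt{2\theta}.\tag{A.2}$$
Let $k'=\min\{k,k_{(1+\alpha)\theta}\}$, and let $U$ hold the leading $k'$ eigenvectors of $K$.

**Lemma A.1.** *With probability at least $1-\beta$, the following hold for all records $i$, all $0\le t\le T$, all $|l|\le T$ and both values of $\nu$:*

*(a) $\|Z_t^\top x_i\|\le2\sqrt b$, and all $k'$ singular values of $U^\top Z_t$ lie in $[\sqrt b/2,2\sqrt b]$.*

*(b) Every normalization noise matrix satisfies $\|E_j\|\le3\sqrt b$.*

*(c) $\sup_{\|c\|\le1}\|X^\top\Gamma_lZ_tc\|_{(s)}\le\Lambda:=4\sqrt{\theta b\ell}$.*

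*Proof.* We use two standard bounds (Davidson and Szarek, 2001). The singular values of a standard Gaussian $j\times b$ matrix, $j\le b$, lie within $\sqrt j+u$ of $\sqrt b$, except with probability $2e^{-u^2/2}$. Also $\|E_j\|\le2\sqrt b+u$, except with probability $2e^{-u^2/4}$. As $k\le b/16$, each statement in (a) and (b) fails with probability at most $2e^{-b/32}$.

For (c), let $\mathcal Y$ consist of the vectors $\Gamma_lXy$ with $y$ an $s$-sparse unit vector. By (A.2), its radius is at most $\sqrt{2\theta}$. For a standard Gaussian vector $g$, the Chevet–Gordon inequality (Gordon, 1985) gives
$$\mathbb E\sup_{y\in\mathcal Y,\ \|c\|=1}y^\top Z_tc\le\sqrt b\sup_{y\in\mathcal Y}\|y\|+\mathbb E\sup_{y\in\mathcal Y}\langle y,g\rangle\le\sqrt{2\theta b}+\sqrt{2s\log(2n)}.$$
The last step uses $\|\cdot\|_{(s)}\le\sqrt s\|\cdot\|_\infty$ and $\|\Gamma_lx_i\|\le1$. The supremum is $\sqrt{2\theta}$-Lipschitz in $Z_t$, so it exceeds its mean by $\sqrt{2\theta b}$ with probability at most $e^{-b/2}$. Since $\ell\ge2$, the total is at most $\Lambda$.

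There are $O(nT^2)=e^{O(\ell)}$ statements, and $\beta\ge e^{-\ell}$. A union bound finishes the proof for large $C_0$. ∎

The rest of the accuracy analysis is deterministic on this event. By (4.1), (A.1) and part (a), we have $\|V_0^\top x_i\|\le\tau$ and $\|V_t^\top x_i\|\le n\tau/\theta+2\sqrt b\le2n\tau$ for $t\ge1$. Hence
$$\sum\nolimits_i\|V_t^\top x_i\|^2\le4n^3\tau^2\le F_0\qquad(0\le t\le T).\tag{A.3}$$

The next lemma shows that normalization leaves few large records, and that it barely shrinks directions in which the records see small values.

**Lemma A.2.** *For every $t<T$ we have $|\mathcal D_t|\le2Jd$. Moreover, for all $\|c\|\le1$,*
$$\|c\|^2-\|R_tc\|^2\le J\Big(\frac{4b}{d\tau^2}\|X^\top V_tR_tc\|_{(s)}^2+2\omega\Big).$$

*Proof.* Lemma A.1(b) gives
$$I+H_j\preceq M_j^{-2}\preceq(1+2\omega)I+H_j.\tag{A.4}$$
We claim that $\sum_{i\in O_{j-1}}\|y_i^{(j)}\|^2\le F_j$ for $0\le j\le J$. The case $j=0$ is (A.3). The other cases follow from
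$$\sum_{i\in O_j}\|y_i^{(j+1)}\|^2=\frac{F_j}{2b}\operatorname{tr}(M_jH_jM_j)\le\frac{F_j}2.$$

The norms $\|y_i^{(j)}\|$ are nonincreasing in $j$. So a record in $\mathcal D_t$ either leaves at some step by violating the upper threshold, or belongs to $O_{J-1}$. By the claim, at most $d$ records do the former at each step, and at most $F_J/\tau^2=d$ do the latter. This bounds $|\mathcal D_t|$.

Now put $c^{(J)}=c$ and $c^{(j)}=M_jc^{(j+1)}$, so that $c^{(0)}=R_tc$. Let $z=X^\top V_tR_tc$. Since $S_jc^{(j)}=R_tc$, we have $\langle y_i^{(j)},c^{(j)}\rangle=z_i$ for every $j$. Then (A.4) gives
$$\|c^{(j+1)}\|^2-\|c^{(j)}\|^2\le\frac{2b}{F_j}\|z_{O_j}\|^2+2\omega.$$
The claim implies $|O_j|\le F_j/\tau^2$. Splitting $O_j$ into blocks of size at most $s$ yields
$$\frac{\|z_{O_j}\|^2}{F_j}\le\Big(\frac1{F_j}+\frac1{s\tau^2}\Big)\|z\|_{(s)}^2\le\frac2{d\tau^2}\|z\|_{(s)}^2.$$
Sum over $j$. ∎

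**Trajectories.** For $c\in\mathbb R^b$, define $c_T=c$, $c_t=R_tc_{t+1}$ and $v_t=V_tc_t$. For a fixed run of the protocol, these vectors are linear in $c$. They satisfy $\|c_t\|\le\|c\|$, $c_0=\Pi c$, and
$$v_0=20TZ_0\Pi c,\qquad v_{t+1}=(K/\theta-D_t)v_t+Z_{t+1}c_{t+1},\tag{A.5}$$
where $D_t=\theta^{-1}\sum_{i\in\mathcal D_t}x_ix_i^\top$.

Let $\eta=1/(200^2T^2\ell)$. Let $\mathcal C$ be the subspace of those $c$ for which, at every $t<T$, the vector $v_t$ is orthogonal to the eigenvectors of $D_t$ with eigenvalue above $\eta$. Since $\operatorname{tr}D_t\le2Jd/\theta$,
$$\operatorname{codim}\mathcal C\le\Big\lfloor\frac{2TJd}{\eta\theta}\Big\rfloor\le h.\tag{A.6}$$
For $c\in\mathcal C$, the bound $|\mathcal D_t|\le s$ gives
$$\|D_tv_t\|^2\le\eta\,v_t^\top D_tv_t\le\frac\eta\theta\|X^\top v_t\|_{(s)}^2.\tag{A.7}$$

Both $D_t$ and $c_t$ depend on the noise. To handle this, we expand the stable part of (A.5) forward in time and the unstable part backward, as in the Lyapunov–Perron method (Coppel, 1978). The noise then appears only through the fixed matrices $\Gamma_l$, for which Lemma A.1(c) is uniform in $c$.

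**Lemma A.3.** *Let $\nu\in\{1,1+\alpha\}$ and $\bar v_t=\nu^{-t}v_t$. If $c\in\mathcal C$, $\|c\|\le1$ and $\|P\bar v_T\|\le1$, then*
$$a:=\max_{t<T}\|X^\top\bar v_t\|_{(s)}\le200T\sqrt{\theta b\ell}.$$

*Proof.* By (A.5), $\bar v_t=\bar K\bar v_{t-1}+f_t$ with $f_t=\nu^{-t}Z_tc_t-\nu^{-1}D_{t-1}\bar v_{t-1}$. Solve for $(I-P)\bar v_t$ from time $0$ and for $P\bar v_t$ from time $T$. For $0\le t<T$ this gives
$$\bar v_t=\Gamma_tv_0-\Gamma_{t-T}P\bar v_T+\sum_{j=1}^T\Gamma_{t-j}f_j.\tag{A.8}$$
Apply $X^\top$. Bound the terms containing a $Z_j$ by Lemma A.1(c), and the others by (A.2) and (A.7). We obtain
$$a\le20T\Lambda+\sqrt{2\theta}+T\Lambda+T\sqrt{2\eta}\,a\le22T\Lambda+a/2.$$
Thus $a\le44T\Lambda$. ∎

### A.2 The Proof of Theorem 4

*(i)* A record contributes Frobenius norm at most $\tau/\theta$ to (4.1) and at most $2b/d$ to $H_j$. These bounds hold for every transcript. The squared budget is therefore at most
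$$\frac{T\tau^2}{\theta^2}+TJ\Big(\frac{2b}d\cdot\frac{3\sqrt b}\omega\Big)^2=\frac{\mu^2}2+\Big(\frac{48}{70}\Big)^2\mu^2\le\mu^2.$$
There are $T$ rounds of size $pb$ and $TJ$ rounds of size at most $b^2$.

*(ii) Upper bound.* Take $\nu=1$. The vectors $c\in\mathcal C$ with $Pv_T=0$ form a subspace of codimension at most $k_\theta+h$. For a unit vector $c$ in it, apply Lemma A.2 to each $c_{t+1}$, sum over $t$, and use Lemma A.3:
$$1-\|\Pi c\|^2\le TJ\Big(\frac{4ba^2}{d\tau^2}+2\omega\Big)\le\frac{3.2\cdot10^5\,\ell T^4Jb^2}{d\mu^2\theta}+\frac14\le\frac{3.2\,Tb^3}{d^2\mu^2}+\frac14\le\frac12.$$
The third inequality uses $\theta\ge\Theta_k/b$. By the min-max theorem, at most $k_\theta+h$ singular values of $\Pi$ are below $1/2$.

*Lower bound.* Assume $k'\ge1$, take $\nu=1+\alpha$, and let $c\in\mathcal C$ be any unit vector. By (A.3) and $\tau\le\theta<n$,
$$\|Pv_T\|^2\le v_T^\top Kv_T/\theta\le4n^4.$$
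Since $\nu^T\ge e^{2\ell}\ge16n^2$, we have $\|P\bar v_T\|\le1$. Lemma A.3 and (A.7) then give $\|D_t\bar v_t\|\le\sqrt b$. Together with Lemma A.1(a), this yields $\|U^\top f_j\|\le3\sqrt b$.

Multiply (A.8) at $t=0$ by $U^\top$. We have $U^\top\Gamma_0=0$ and $\|U^\top\Gamma_ly\|\le\|U^\top y\|$ for all $y$, so
$$20T\|U^\top Z_0\Pi c\|=\|U^\top v_0\|\le1+3T\sqrt b\le4T\sqrt b.$$
Let $\mathcal R$ be the $k'$-dimensional row space of $U^\top Z_0$. By Lemma A.1(a), the projection of $\Pi c$ onto $\mathcal R$ has norm at most $2/5$.

By (A.6), the subspace $\{y\in\mathcal R:\Pi^\top y\in\mathcal C\}$ has dimension at least $k'-h$. Every $y$ in it satisfies
$$\|\Pi^\top y\|^2=\langle y,\Pi\Pi^\top y\rangle\le\tfrac25\|y\|\,\|\Pi^\top y\|.$$
Hence at least $k'-h$ singular values of $\Pi$ are at most $2/5$. ∎

### A.3 Proof of Corollary 5

Put $\alpha'=\alpha/2$. Run the protocol with parameter $\alpha'$, in parallel, for every threshold in $[1,n]$ that is a power of $1+\alpha'$ and every cap of the form $\min\{2^i,k\}$. There are $Q=O(\ell^2/\alpha)$ runs. Give each run budget $\mu/\sqrt Q$ and failure probability $\beta/Q$, and suppose that all succeed.

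For $j\le k$, use the smallest cap that is at least $j$. Its value of $\Theta$ is some $\theta_j=\widetilde O(j^{3/2}/\mu)$, with $\theta_j\ge1$. Let $\widehat\lambda_j$ be the largest grid threshold above $\theta_j$ whose run returns at least $j$, or $0$ if there is none.

These runs have $h=0$, so $\widehat\lambda_j\le\lambda_j$. If $\lambda_j>(1+\alpha')^2\theta_j$, then the grid point in $[\lambda_j/(1+\alpha')^2,\ \lambda_j/(1+\alpha'))$ exceeds $\theta_j$, and its run returns at least $j$. In all cases,
$$\widehat\lambda_j\ge\lambda_j/(1+\alpha')^2-\theta_j\ge(1-\alpha)\lambda_j-\theta_j.\qquad∎$$

## B Proofs for Section 5

### B.1 Proof of Theorem 6(i)

Both releases have budget $\mu$. If $r\ge p$, Weyl's inequality bounds the error by $\|E\|/\mu$, which is $O(\sqrt p/\mu)=O(\zeta_\star)$ with probability $3/4$.

Let $r<p$. The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that, for bounded $\mathcal Y\subset\mathbb R^p$,
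$$\mathbb E\sup_{y\in\mathcal Y}\big|\|G^\top y\|-\|y\|\big|\le\frac C{\sqrt r}\,\mathbb E\sup_{y\in\mathcal Y}|\langle g,y\rangle|.$$
For $\mathcal Y=\{Xy:\|y\|\le1\}$, the right side is at most $C\sqrt{n/r}$. By Markov's inequality and the min-max theorem, with probability $11/12$ all singular values of $G^\top X$ are within $u=12C\sqrt{n/r}$ of those of $X$. Then
$$|\lambda_j(G^\top KG)-\lambda_j|\le2u\sqrt{\lambda_j}+u^2\le\alpha\lambda_j+(1+1/\alpha)u^2.$$

Clipping subtracts a positive semidefinite matrix with trace $\sum_i(\|G^\top x_i\|^2-4)_+$. Since $(y-3)_+\le y^2/12$ and $\operatorname{Var}\|G^\top x_i\|^2\le2/r$, this trace has mean at most $n/(6r)$. The noise has expected norm $O(\sqrt r/\mu)$. Two more applications of Markov's inequality, followed by Weyl's inequality, give additive error $O_\alpha(n/r+\sqrt r/\mu)=O_\alpha(\zeta_\star)$. ∎

### B.2 Proof of Lemma 7

We combine the fingerprinting bound on Fisher information (cf. Cai, Chakraborty and Vuursteen, 2024) with a log-Sobolev inequality (cf. Aras et al., 2019). Mutual information is a supremum over finite quantizations, and quantization preserves GDP. So we may assume that $Y$ takes finitely many values.

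The Gaussian log-Sobolev inequality states that $\operatorname{Ent}(f)\le\frac12\mathbb E(\|\nabla f\|^2/f)$. Apply it to $f(A)=\mathbb P(Y=y\mid A)$ and sum over $y$. With $\psi(y)=\nabla_A\log\mathbb P(Y=y\mid A)$, this gives
$$I(Y;A)\le\tfrac12\mathbb E\,\mathcal J(A),\qquad\mathcal J(A)=\mathbb E\big[\|\psi(Y)\|_F^2\mid A\big].$$

Fix $A$ and put $\Sigma=I+AA^\top/m$. Let $s_i$ be the gradient in $A$ of the log-density of sample $i$. Then $\psi(Y)=\mathbb E[\sum_is_i\mid Y]$, so $\mathcal J=\sum_i\mathbb E\langle\psi(Y),s_i\rangle$. For a fixed matrix $H$,
$$\langle H,s_i\rangle=\frac{g^\top Mg-\operatorname{tr}M}m,\qquad M=\Sigma^{-1/2}AH^\top\Sigma^{-1/2},$$
with $g$ standard Gaussian. As $\|\Sigma^{-1/2}A\|^2\le m$ and $\Sigma\succeq I$, this has mean zero and variance at most $2\|H\|_F^2/m$.

Let $Y^{(i)}$ be the output when sample $i$ is replaced by an independent copy. It has the law of $Y$ and is independent of $s_i$. Given all the samples, Lemma 3 bounds the $\chi^2$-divergence between the laws of $Y$ and $Y^{(i)}$ by $e^{4\mu^2}-1\le54\mu^2$. By Cauchy–Schwarz,
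$$\mathbb E\langle\psi(Y),s_i\rangle\le\mathbb E\langle\psi(Y^{(i)}),s_i\rangle+\sqrt{54\mu^2\,\mathbb E\langle\psi(Y^{(i)}),s_i\rangle^2}\le\sqrt{108\mu^2\mathcal J/m}.$$
Summing over $i$ gives $\mathcal J\le108n'^2\mu^2/m$. ∎

### B.3 Proof of Lemma 8

We use a truncated second moment, as in spiked models (Perry et al., 2018). The quantity to be controlled is the average of a density over a random subspace, as in Klartag and Regev (2011). Here the density is the posterior given an arbitrary message.

It suffices to show that the distance tends to zero along every sequence with $m\to\infty$ and $I(Y;A)=o(m^2)$.

**Likelihood ratio.** Put $u=Az$, which is standard Gaussian. Let $f_y$ and $L_y$ be the densities of $A$ and $u$ given $Y=y$, relative to the standard Gaussian measures. The likelihood ratio of $(Y,B_1)$ to $(Y,B_0)$ is
$$\mathcal L(y,B)=\mathbb E_wL_y(Bw).$$
For an independent Haar orthogonal matrix $O$, the $m$ columns of $AO$ are independent given $O$. Hence
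$$m\,I(Y;u)\le m\,I(Y;Az\mid z)=\sum\nolimits_jI(Y;AOe_j\mid O)\le I(Y;A),$$
and so $I(Y;u)=o(m)$.

**Truncation.** Fix $\epsilon>0$, small in terms of $\kappa$. Let $\mathcal A_y$ be the set of matrices satisfying
$$\|A\|\le3\sqrt q,\qquad\|A\|_F\le(1+\epsilon)\sqrt{qm},\qquad f_y(A)\le e^{\epsilon^2m^2/36}.$$
Let $\mathcal G$ be the event
$$A\in\mathcal A_Y,\qquad\|u\|^2\ge(1-\epsilon)q,\qquad L_Y(u)\le e^{\epsilon^2m/4}.$$
Then $\mathbb P(\mathcal G)\to1$. The norm conditions follow from Gaussian concentration. The density conditions follow from Markov's inequality, because $\mathbb E(\log f_Y(A))_+\le I(Y;A)+1$ and $\mathbb E(\log L_Y(u))_+\le I(Y;u)+1$.

Let $\widetilde L_y$ be the density of the measure $\mathbb P(u\in\cdot\,,\ \mathcal G\mid Y=y)$, and put $\widetilde{\mathcal L}(y,B)=\mathbb E_w\widetilde L_y(Bw)$. Then $\widetilde L_y\le\min\{L_y,e^{\epsilon^2m/4}\}$. With expectations under the law of $(Y,B_0)$, the total variation distance is
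$$\mathbb E(1-\mathcal L)_+\le\mathbb E|1-\widetilde{\mathcal L}|\le\big(\mathbb E\widetilde{\mathcal L}^2-2\mathbb P(\mathcal G)+1\big)^{1/2}.\tag{B.1}$$

**Second moment.** Fix $y$. All the bounds below are uniform in $y$. Let $\rho=\langle w,w'\rangle$ for an independent copy $w'$ of $w$. Then
$$\mathbb E_B\widetilde{\mathcal L}^2=\mathbb E_\rho\varphi(\rho),\qquad\varphi(\rho)=\mathbb E\,\widetilde L_y(g)\widetilde L_y(g'),$$
where $g,g'$ are $\rho$-correlated standard Gaussian vectors. We always have $\varphi\le e^{\epsilon^2m/4}$, and $\mathbb P(|\rho|>\epsilon)\le2e^{-\epsilon^2m/2}$. So the range $|\rho|>\epsilon$ contributes $o(1)$.

Let $|\rho|\le\epsilon$ and $t=\rho/(1-\rho^2)$. The density of $(g,g')$ relative to an independent pair is
$$(1-\rho^2)^{-q/2}\exp\Big(t\langle g,g'\rangle-\frac{\rho t}2(\|g\|^2+\|g'\|^2)\Big).$$
Use $-\log(1-\rho^2)\le\rho t$ and the lower bound on $\|u\|$ in $\mathcal G$, and then drop the conditions on $u$. This gives
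$$\varphi(\rho)\le e^{-(1/2-\epsilon)q\rho^2}\,\mathbb E\big[\mathbf 1_{\{A,A'\in\mathcal A_y\}}\,e^{tz^\top Mz'}\big],\qquad M=A^\top A',\tag{B.2}$$
where $(A,z)$ and $(A',z')$ are independent draws given $Y=y$. On the indicated event, $\|M\|\le9q$.

Fix $A'\in\mathcal A_y$. Under the standard Gaussian measure, the map $A\mapsto\|A^\top A'\|_F$ is $3\sqrt q$-Lipschitz and has mean at most $(1+\epsilon)m\sqrt q$. It exceeds $(1+2\epsilon)m\sqrt q$ with probability at most $e^{-\epsilon^2m^2/18}$. By the bound on $f_y$, such pairs contribute at most $e^{-\epsilon^2m^2/36+9q}=o(1)$ to (B.2).

For the remaining pairs, use the spherical bound $\mathbb E_ze^{\langle z,v\rangle}\le e^{\|v\|^2/(2m)}$. It lets us replace first $z$ and then $z'$ by $\mathcal N(0,I/m)$ vectors, so
$$\mathbb E_{z,z'}e^{tz^\top Mz'}\le\det\Big(I-\frac{t^2M^\top M}{m^2}\Big)^{-1/2}\le\exp\Big(\frac{t^2(1+2\epsilon)^2q}{2(1-81\kappa^2t^2)}\Big).$$
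The leading term $q\rho^2/2$ of this exponent cancels against the prefactor in (B.2). Thus $\varphi(\rho)\le e^{C_\kappa\epsilon m\rho^2}+o(1)$ for a constant $C_\kappa$.

The even moments of $\sqrt m\rho$ are at most those of $\mathcal N(0,1)$. Therefore
$$\limsup\mathbb E\widetilde{\mathcal L}^2\le(1-2C_\kappa\epsilon)^{-1/2}.$$
Insert this into (B.1) and let $\epsilon\to0$. ∎

### B.4 Proof of Theorem 6(ii)

Since $\alpha<1/3$, we can fix an integer $\kappa$ for which $a_0=2+(\sqrt\kappa+\sqrt2)^2$ and $a_1=2+2\kappa$ satisfy
$$(1-\alpha)a_1-(1+\alpha)a_0\ge3.$$
Take $\delta$ from Lemma 8, and set
$$m=\big\lfloor\min\{p/\kappa,(n\mu)^{2/3}\}\big\rfloor,\qquad q=\kappa m,\qquad n'=\big\lfloor\sqrt{\delta/54}\;m^{3/2}/\mu\big\rfloor.$$
Then $q\le p$ and $2n'\le n$.

**Large $m$.** Suppose that $m$ exceeds a sufficiently large constant depending on $\alpha$. The first party draws $n'$ samples from $\mathcal N(0,I_q+AA^\top/m)$. The second draws $n'$ samples from $\mathcal N(0,I_q+BB^\top/m)$, where $B=B_0$ or $B=B_1$. Each sample $\xi$ becomes the record $\operatorname{clip}_1(\xi/\sqrt{4q})$, padded with zeros.

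Lemma 7 gives $I(Y;A)\le\delta m^2$. By Lemma 8, the laws of $\widehat\lambda_1$ in the two cases are within total variation distance $1/4$.

In both cases $A$ and $B$ are marginally standard Gaussian. With probability $1-o(1)$, both population covariances have trace at most $3q$ and norm at most $1+9\kappa$. On this event, Bernstein's inequality gives $\mathbb E_\xi(\|\xi\|^2-4q)_+=o(1)$. So clipping changes $(4q/n')K$ by $o(1)$ in probability. Since $n'/q\to\infty$, the sample covariances approach the population covariances in spectral norm. Thus, in probability as $m\to\infty$ and uniformly in $\mu$,
$$\frac{4q}{n'}\lambda_1=2+\frac{\|AA^\top+BB^\top\|}m+o(1).$$

For $B=B_0$, the matrix $[A,B]$ is standard Gaussian of size $q\times2m$, so the right side is at most $a_0+o(1)$. For $B=B_1$, both $AA^\top$ and $BB^\top$ dominate $uu^\top$, where $u=Az=Bw$. The right side is then at least $a_1-o(1)$.

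If $\zeta\le n'/(4q)$, comparing $(4q/n')\widehat\lambda_1$ with $(1+\alpha)a_0+3/2$ identifies each case with probability at least $3/4-o(1)$. The total variation distance would be at least $1/2-o(1)$, a contradiction. Hence $\zeta>n'/(4q)$, which is of order $\sqrt m/\mu$ and therefore of order $\zeta_\star$.

**Bounded $m$.** Now $\zeta_\star=O_\alpha(1/\mu)$. Give the second party no records. Give the first party either no records or $j=\lfloor1/\mu\rfloor\le n$ copies of a unit vector. By Lemma 3, the output laws are within distance $2\Phi(1/2)-1<1/2$. The two accuracy intervals must therefore overlap, which forces $\zeta\ge(1-\alpha)j/2\ge1/(6\mu)$. ∎
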